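\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Mean}{E}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tendsd}{\xrightarrow{\ d\ }}

\begin{document}

\title{On asymptotic normality of compensated linear rank statistics under all monotone randomization rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the linear rank statistic in which each treatment assignment is centered at its conditional mean. Which scores make it asymptotically normal under every non-degenerate randomization rule whose treatment probability is non-increasing in the size of the treatment group, whatever the order of the patients? We show that this happens if and only if the sum of the $\lceil\sqrt n\rceil$ largest squared standardized scores tends to zero. We prove Berry--Esseen bounds with absolute constants and no mixing assumptions. The worst-case error is of exact order $n^{-1/2}$ for median and Wilcoxon scores, $n^{-1/2}\ln n$ for van der Waerden scores and $n^{-1/2}\ln^2n$ for Savage scores.
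\end{abstract}

\noindent\textit{AMS Subject Classification:} 62G10; 62G20; 60F05; 62P10

\section{Introduction}

Patients enter a clinical trial one at a time, and the rule that assigns them to treatment or control is usually designed to keep the two groups of similar size. Let $T_{n,j}=1$ if the $j$-th of $n$ patients receives the treatment and $T_{n,j}=-1$ otherwise. Let $N_{n,j}$ be the number of treated patients among the first $j$, let $D_{n,j}=2N_{n,j}-j$ be the imbalance, and put $\calF_{n,j}=\sigma(T_{n,1},\dots,T_{n,j})$. We call the rule \emph{monotone} if
\begin{equation}\label{e:monotone}
\Prob(T_{n,j}=1\mid\calF_{n,j-1})=p_{n,j}(N_{n,j-1})
\end{equation}
for some non-increasing functions $p_{n,j}:\mathbb Z\to[0,1]$. These functions may depend on $n$ and $j$ in any way, and they may take the values $0$ and $1$. Table \ref{tbl:rules} gives examples. Permuted blocks of any fixed lengths are monotone too.

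\begin{table}[ht]
\centering
\caption{Several monotone rules. Here $d=2k-(j-1)$, values are truncated to $[0,1]$, and $p_{n,1}=1/2$.}\label{tbl:rules}
\begin{tabular}{ll}\hline
Rule & $p_{n,j}(k)$, $j>1$\\ \hline
Complete randomization & $1/2$\\
Random allocation & $(n/2-k)/(n-j+1)$\\
Truncated binomial design & $1$ if $j-1-k\ge n/2$; $0$ if $k\ge n/2$; else $1/2$\\
Wei's urn $U(\alpha,\beta)$ & $(\alpha+\beta(j-1-k))/(2\alpha+\beta(j-1))$\\
Efron's coin \cite{Efron}, $p>1/2$ & $p$ if $d<0$; $1-p$ if $d>0$; else $1/2$\\
Big stick \cite{SoaresWu}, barrier $l_n\ge1$ & $1$ if $d\le-l_n$; $0$ if $d\ge l_n$; else $1/2$\\ \hline
\end{tabular}
\end{table}

In a randomization test the responses are replaced by scores $a_{n,1},\dots,a_{n,n}$, such as those of Table \ref{tbl:scores}. The scores are held fixed and only the assignments are random. Put
\[
s_{n,j}=\frac{a_{n,j}-\bar a_n}{\sqrt{\sum_i(a_{n,i}-\bar a_n)^2}},\qquad
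e_{n,j}=\Mean(T_{n,j}\mid\calF_{n,j-1}).
\]
The classical linear rank statistic is $S_n=\sum_js_{n,j}T_{n,j}$. Skorniakov \cite{Sk} considered also its compensated version
\begin{equation}\label{e:M}
M_n=\sum_{j=1}^ns_{n,j}(T_{n,j}-e_{n,j}),\qquad
\sigma_n^2=\Var M_n=\sum_{j=1}^ns_{n,j}^2(1-\Mean e_{n,j}^2).
\end{equation}
He proved that $M_n$ is asymptotically normal under Noether's condition $\max_j|s_{n,j}|\to0$, provided that $e_{n,j}\to0$ in probability. That proviso excludes Efron's coin, blocks of bounded length and the truncated binomial design. For the last of these, where $M_n$ is a stopped sum, he gave a separate argument under further conditions on the scores.

Other work on normality of rank tests in this setting also treats one rule or family at a time \cite{SW,WSS,RR,ZR}. We ask instead which scores make $M_n/\sigma_n$ asymptotically normal under \emph{all} monotone rules and all orders of the patients, and how large the error can be. The answer is governed by
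\begin{equation}\label{e:rho}
\rho_n=\text{the sum of the $r_n$ largest of }s_{n,1}^2,\dots,s_{n,n}^2,\qquad r_n=\lceil\sqrt n\rceil .
\end{equation}
For non-degenerate rules the necessary and sufficient condition is $\rho_n\to0$. For the usual scores, $\rho_n$ is also the exact order of the worst-case error.

\begin{table}[ht]
\centering
\caption{Usual scores and the exact order of the worst-case error (Corollary \ref{cor:scores}).}\label{tbl:scores}
\begin{tabular}{lll}\hline
Name & Score of rank $i$ & Worst-case error\\ \hline
Median & $\mathbf 1\{i>(n+1)/2\}$ & $n^{-1/2}$\\
Wilcoxon & $i$ & $n^{-1/2}$\\
van der Waerden & $\Phi^{-1}(i/(n+1))$ & $n^{-1/2}\ln n$\\
Savage & $\sum_{k\le i}(n-k+1)^{-1}-1$ & $n^{-1/2}\ln^2n$\\ \hline
\end{tabular}
\end{table}

Section \ref{s:general} states the general results and compares them with known bounds for martingales. Section \ref{s:examples} applies them to particular rules, including some for which they also cover $S_n$. The proofs are in Section \ref{s:proofs}.

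\section{General results}\label{s:general}

Throughout, $Z\sim N(0;1)$, $\Phi$ is its distribution function, $\sd$ denotes standard deviation and $\|\cdot\|$ is the supremum norm. We use the Kolmogorov and Wasserstein distances
\[
d_K(X)=\sup_x|\Prob(X\le x)-\Phi(x)|,\qquad
d_W(X)=\sup_{h\in C^1,\ \|h'\|\le1}|\Mean h(X)-\Mean h(Z)|,
\]
which satisfy $d_K\le\sqrt{d_W}$. Our upper bounds rest on Stein's method, in the following form.

\begin{theorem}[\cite{CGS}, Lemma 2.4]\label{t:Stein}
Let $h\in C^1$ be bounded or Lipschitz. The equation $f'(x)-xf(x)=h(x)-\Mean h(Z)$ has a solution $f\in C^2$ with these properties:
\begin{itemize}
\item[(a)] if $\|h'\|\le1$, then $\|f'\|\le1$ and $\|f''\|\le2$;
\item[(b)] if $0\le h\le1$, then $\|f\|\le2$ and $\|f'\|\le2$.
\end{itemize}
\end{theorem}

Put
\[
V_n=\sum_{j=1}^ns_{n,j}^2(1-e_{n,j}^2),\qquad Q_n=\sum_{j=1}^ns_{n,j}^2e_{n,j}.
\]
Thus $V_n$ is the sum of the conditional variances in \eqref{e:M}, and $\Mean V_n=\sigma_n^2$. In our first theorem the $s_{n,j}$ need not be centered or normalized.

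\begin{theorem}\label{t:main}
For every $n$, every monotone rule and all real $s_{n,1},\dots,s_{n,n}$ with $\sigma_n>0$,
\begin{align}
\sd(V_n)&\le2\sd(Q_n)\le4\rho_n,\label{e:var}\\
d_W(M_n/\sigma_n)&\le\frac{4\sd(Q_n)+2\big(\sum_js_{n,j}^4\big)^{1/2}}{\sigma_n^2}\le\frac{11\rho_n}{\sigma_n^2},\label{e:W}\\
d_K(M_n/\sigma_n)&\le\frac{432\sqrt n\,\max_js_{n,j}^2}{\sigma_n^2}.\label{e:K}
\end{align}
\end{theorem}

These bounds do not follow from the general theory of martingales. The Kolmogorov bounds of Bolthausen \cite{Bolt82} and Mourrat \cite{Mourrat} contain the term $\|V_n/\sigma_n^2-1\|_{L^p}^{p/(2p+1)}$, whose exponent is optimal \cite{Mourrat}. In the recent Wasserstein bounds of Fang, Koike and Su \cite{FKS}, the fluctuation of $V_n$ also enters with a power of at most $1/2$. For the truncated binomial design with median scores this fluctuation has order $n^{-1/2}$. Those results therefore give at best $n^{-1/4}$, whereas \eqref{e:W} and \eqref{e:K} give $n^{-1/2}$. Even when $V_n$ is constant, the optimal Kolmogorov rate for general martingales with bounded increments is $n^{-1/2}\ln n$ \cite{Bolt82}. Optimal rates are known for inhomogeneous Markov chains under mixing conditions \cite{HW}, but the chain $(N_{n,j})_j$ need not satisfy these.

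We now return to standardized scores and show that the bounds are sharp.

\subsection{Constraints}
\begin{itemize}
\item[(c1)] $\max_j|s_{n,j}|\to0$;
\item[(c2)] $\rho_n\to0$;
\item[(c3)] $\liminf_nn^{-1/2}\sum_j|s_{n,j}|>0$.
\end{itemize}

\subsection{Implications}

For a given array of scores, let $\Delta_n^K$ and $\Delta_n^W$ be the suprema of $d_K(M_n/\sigma_n)$ and $d_W(M_n/\sigma_n)$ over all monotone rules and all rearrangements of $s_{n,1},\dots,s_{n,n}$ for which $\sigma_n^2\ge1/2$. The restriction on $\sigma_n$ excludes degenerate cases. Any smaller positive constant may replace $1/2$, with a change in the constants below.

\begin{theorem}\label{t:sharp}
\begin{itemize}
\item[(i)] $\Delta_n^K\to0\iff\Delta_n^W\to0\iff$ (c2).
\item[(ii)] Under (c2) and (c3) there is $c>0$ such that, for all large $n$,
\[
c\rho_n\le\Delta_n^W\le22\rho_n,\qquad c\rho_n\le\Delta_n^K\le864\sqrt n\max_js_{n,j}^2 .
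\]
\end{itemize}
Both parts remain true if only rules that treat the two arms symmetrically are allowed.
\end{theorem}

\begin{corollary}\label{cor:scores}
For each system of scores in Table \ref{tbl:scores}, both $\Delta_n^K$ and $\Delta_n^W$ have the exact order shown there.
\end{corollary}

Monotonicity cannot be replaced by the requirement that the larger group is never favored.

\begin{proposition}\label{prop:nonmono}
There are symmetric rules of the form \eqref{e:monotone}, with non-monotone $p_{n,j}$ and with $e_{n,j}D_{n,j-1}\le0$, and arrangements of the median scores, such that $\sigma_n^2\ge1/2$ but $M_n/\sigma_n$ does not tend to $N(0;1)$.
\end{proposition}

\subsection{Concluding remarks}
\begin{itemize}
\item[(r1)] (c2) is strictly stronger than (c1). For a binary response with $k_n\le n/2$ events, (c1) says that $k_n\to\infty$, whereas (c2) says that $k_n/\sqrt n\to\infty$.
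\item[(r2)] If $\rho_n/\sigma_n^2\to0$, then \eqref{e:var} and \eqref{e:W} give $M_n/\sqrt{V_n}\tendsd N(0;1)$. This form of the test needs only the allocation probabilities actually used in the trial.
\item[(r3)] Let $\nu_n=n^{-1}\sum_j(1-\Mean e_{n,j}^2)$, which depends only on the rule. For every $x>0$,
\[
\sigma_n^2\ge x\big(\nu_n-n^{-1}\#\{j:ns_{n,j}^2<x\}\big).
\]
For the scores of Table \ref{tbl:scores}, the limit of the last proportion tends to $0$ with $x$. So if $\liminf\nu_n>0$, then $\sigma_n$ is eventually bounded away from zero, uniformly in the order of the patients.
\end{itemize}

\section{Examples}\label{s:examples}

\subsection{Efron's biased coin and the big stick}

For Efron's coin with $p<1$ we have $\sigma_n^2\ge4p(1-p)$. For Wilcoxon scores $\max_js_{n,j}^2\le3/n$. Hence, in every order of the patients,
\[
d_K(M_n/\sigma_n)\le\frac{324}{p(1-p)\sqrt n}.
\]
For the big stick no two consecutive assignments are forced, so $\nu_n\ge1/2$. By (r3), the orders in Table \ref{tbl:scores} are upper bounds for every choice of barriers $l_n$.

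Failure of the normal approximation to $S_n$ under Efron's coin was reported in \cite{SW}; see also \cite[Section 4.4]{MR}. Compensation avoids this difficulty, at some cost in power. Given \eqref{e:var}, the cost follows from the classical theory of rank tests.

\begin{proposition}\label{prop:power}
Let the responses be $Y_j=Y_j^0+tT_{n,j}/\sqrt n$. Suppose that the $Y_j^0$ are i.i.d.\ and independent of the assignments, with distribution function $F_0$ and an absolutely continuous density $f_0$ of finite Fisher information. Take scores from Table \ref{tbl:scores}, with generating function $\varphi$ standardized to mean $0$ and variance $1$. Put $\ell=-f_0'/f_0$ and $J=\Mean[\varphi(F_0(Y_1^0))\ell(Y_1^0)]$. If the rules are monotone and $\nu_n\to\nu>0$, then $M_n/\sigma_n\tendsd N(tJ\sqrt\nu;1)$.
\end{proposition}

The Pitman efficiency relative to the same rank test under complete randomization is thus $\nu$. Under Efron's coin the limiting frequency of exact balance is $(2p-1)/(2p)$ \cite{Efron}. Hence $\nu=1-(2p-1)^2/(2p)$, which is $11/12$ for $p=2/3$.

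\subsection{Wei's urn design and other affine rules}

Call a rule \emph{affine} if $e_{n,j}=z_{n,j}-u_{n,j}D_{n,j-1}$ a.s., with constants $z_{n,j}$ and $u_{n,j}\in[0,1]$. Wei's urn, random allocation and permuted blocks are affine. For such rules Theorem \ref{t:main} also covers the classical statistic.

\begin{proposition}\label{prop:affine}
For every affine rule with $\Var S_n>0$,
\[
d_K\left(\frac{S_n-\Mean S_n}{\sd(S_n)}\right)\le\frac{1728\sqrt n\,\max_js_{n,j}^2}{\Var S_n}.
\]
For Wei's urn, $\Mean S_n=0$ and $\Var S_n\ge1/18-2\max_js_{n,j}^2$.
\end{proposition}

This adds a rate to the limit theorem of Smythe and Wei \cite{SW}, whose martingale representation we use. The rate is $n^{-1/2}$ for Wilcoxon scores in any order.

The normalization by $\sd(S_n)$ is needed. For $U(0,1)$, the identity $e_{n,j}=-D_{n,j-1}/(j-1)$ gives $\Mean D_{n,m}^2=m/3$ and $\Mean(D_{n,n}\mid\calF_{n,m})=D_{n,m}(m-1)/(n-1)$ for $m\ge3$. With $n$ even and median scores in increasing order, $S_n=(D_{n,n}-2D_{n,n/2})/\sqrt n$, and so $S_n\tendsd N(0;2/3)$. Proposition 3.2 of the arXiv version of \cite{Sk} should therefore be read as a statement about $M_n$, which is what its proof gives.

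\subsection{Truncated binomial design}

Let $\tau$ be the number of forced assignments at the end of the trial. Then $M_n=\sum_{j\le n-\tau}s_{n,j}T_{n,j}$ and $\Mean\tau=n2^{-n}\binom n{n/2}\le\sqrt n$ (see \cite{Sk}). Define $\rho_n'$ as in \eqref{e:rho}, with the scores of the first $n/2$ patients replaced by zeros. Then
\[
\sigma_n^2\ge1-\rho_n'(1+\Mean\tau/r_n)\ge1-2\rho_n'.
\]
Since $e_{n,j}=0$ for $j\le n/2$, \eqref{e:var} gives $\sd(Q_n)\le2\rho_n'$. By \eqref{e:W}, (c1) and $\rho_n'\to0$ imply asymptotic normality. In particular, the logarithm in the condition $\max_{j\ge n/2}s_{n,j}^2=o((n\ln n)^{-1/2})$ of \cite[Proposition 3.4]{Sk} is not needed for this conclusion.

\section{Proofs}\label{s:proofs}

We drop the index $n$ where possible. Put
\[
b_j=2s_j/\sigma,\qquad B=\max_j|b_j|,\qquad \xi_j=\mathbf 1\{T_j=1\}-p_j(N_{j-1}),
\]
and let $v_j=p_j(N_{j-1})(1-p_j(N_{j-1}))\le1/4$ be the conditional variance of $\xi_j$. Write
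\[
W_j=\sum_{i\le j}b_i\xi_i,\qquad W=W_n=M/\sigma,\qquad \tilde V=\sum_jb_j^2v_j=V/\sigma^2,
\]
and
\[
K=\sd\Big(\sum_jb_j^2p_j(N_{j-1})\Big)=2\sd(Q)/\sigma^2 .
\]
When $j$ and $k$ are fixed, we abbreviate
\[
b=b_j,\quad p=p_j(k),\quad p'=p_j(k+1),\quad q=1-p,\quad q'=1-p',\quad\kappa=p-p'.
\]
Monotonicity says that $\kappa\ge0$. Thus $(p',q,\kappa)$ is a probability vector. Its entries are the probabilities that two coupled trials, started from $k$ and $k+1$, both move up, both stay, or merge. Using such a coupling to bound martingale increments is a familiar device in concentration inequalities \cite{JO,PP}. The additional point here is that, after compensation, a merger has only a second order effect.

For a function $f$, define $P_nf(x,k)=f(x)$ and
\[
P_{j-1}f(x,k)=p\,P_jf(x+bq,k+1)+q\,P_jf(x-bp,k).
\]
Then $\Mean(f(W)\mid\calF_j)=P_jf(W_j,N_j)$, and $P_jf(\cdot,k)$ is a finite convex combination of translates of $f$. Put
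\[
G_j(x,k)=P_jf(x,k+1)-P_jf(x,k).
\]
Finally, define $\gamma_n=0$ and
\begin{equation}\label{e:gamma}
\gamma_{j-1}(k)=p'\gamma_j(k+1)+q\gamma_j(k)+\kappa b^2 .
\end{equation}
By induction, $0\le\gamma_j\le B^2$. Call a positive function $w$ \emph{admissible} if $w(x+y)\le\e^{|y|/(3B)}w(x)$ for all $x,y$. Sums and translates of admissible functions are admissible, and hence so is $P_jw(\cdot,k)$.

\begin{lemma}\label{l:G}
Let $f\in C^2$.
\begin{itemize}
\item[(a)] If $f''$ is bounded, then $|G_j(x,k)|\le\frac12\|f''\|\gamma_j(k)$.
\item[(b)] If $|f''|\le w$ with $w$ admissible, then $|G_j(x,k)|\le2B^2P_jw(x,k)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $g=P_jf(\cdot,k+1)$ and $\psi(u)=ug(x+b-bu)+(1-u)g(x-bu)$. Substituting $P_jf(\cdot,k+2)=g+G_j(\cdot,k+1)$ and $P_jf(\cdot,k)=g-G_j(\cdot,k)$ into the definition of $P_{j-1}f$ gives
\begin{equation}\label{e:rec}
G_{j-1}(x,k)=p'G_j(x+bq',k+1)+qG_j(x-bp,k)+\psi(p')-\psi(p).
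\end{equation}
By Taylor's formula,
\[
\psi'(u)=b^2\int_0^1(1-u-z)\,g''(x+b(z-u))\,dz .
\]
Since $\int_0^1|1-u-z|\,dz\le1/2$ for $u\in[0,1]$,
\begin{equation}\label{e:psi}
|\psi(p')-\psi(p)|\le\tfrac12\kappa b^2\sup_{|y-x|\le|b|}|g''(y)|.
\end{equation}
As $G_n=0$, part (a) follows from \eqref{e:gamma}--\eqref{e:psi} by backward induction.

For (b), assume the bound at time $j$. Put $\theta=\e^{1/3}$ and
\begin{equation}\label{e:omega}
\omega_1=P_jw(x+bq,k+1),\qquad\omega_0=P_jw(x-bp,k).
\end{equation}
Since $q'-q=\kappa\in[0,1]$, admissibility gives
\[
P_jw(x+bq',k+1)\le\theta^\kappa\omega_1\le(1+(\theta-1)\kappa)\omega_1 .
\]
Also $|g''|\le P_jw(\cdot,k+1)$, so the supremum in \eqref{e:psi} is at most $\theta^2\omega_1$. Therefore
\[
|G_{j-1}(x,k)|\le B^2\Big[2p'+\kappa\big(2(\theta-1)+\theta^2/2\big)\Big]\omega_1+2B^2q\,\omega_0 .
\]
Now $2(\theta-1)+\theta^2/2<2$ and $p'+\kappa=p$. So the right side is at most $2B^2(p\omega_1+q\omega_0)=2B^2P_{j-1}w(x,k)$.
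\end{proof}

\begin{lemma}\label{l:var}
For arbitrary real $b_1,\dots,b_n$,
\[
\Var\tilde V\le K^2=\sum_j\Mean\big[v_j\gamma_j(N_{j-1})^2\big]\le nB^4/4 .
\]
\end{lemma}

\begin{proof}
Let $\Gamma_j(k)$ be the mean of $\sum_{i>j}b_i^2p_i(N_{i-1})$ for the chain started from $N_j=k$. Then
\[
\Gamma_{j-1}(k)=b^2p+p\Gamma_j(k+1)+q\Gamma_j(k).
\]
Hence $\Gamma_j(k)-\Gamma_j(k+1)$ satisfies \eqref{e:gamma} and equals $\gamma_j(k)$. The Doob martingale of $\sum_ib_i^2p_i(N_{i-1})$ thus has increments $-\gamma_j(N_{j-1})\xi_j$. This gives the formula for $K^2$ and its upper bound.

For $f(x)=x^2$, the quantity $P_jf(0,k)$ is the mean of $\sum_{i>j}b_i^2v_i$ for the chain started from $N_j=k$. So the Doob martingale of $\tilde V$ has increments $G_j(0,N_{j-1})\xi_j$. By Lemma \ref{l:G}(a), $|G_j|\le\gamma_j$, and therefore $\Var\tilde V\le K^2$.
\end{proof}

\begin{lemma}\label{l:Stein}
Let $I(f)=|\Mean(Wf(W)-\tilde Vf'(W))|$ and $U=\sum_j|b_j\xi_j|$. Under the respective assumptions of Lemma \ref{l:G},
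\begin{itemize}
\item[(a)] $I(f)\le\frac12\|f''\|\big(K+\frac12(\sum_jb_j^4)^{1/2}\big)$;
\item[(b)] $I(f)\le4B^2\Mean[Uw(W)]$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on $\calF_{j-1}$. Put $k=N_{j-1}$, $x=W_{j-1}$, $x_1=x+bq$, $x_0=x-bp$ and $F=P_jf$, and note that $x_1-x_0=b$. Then
\[
\Mean\big(b\xi_jf(W)-b^2v_jf'(W)\mid\calF_{j-1}\big)=bv_jR_j,
\]
where, with $F'$ the derivative in the first argument,
\begin{align*}
R_j={}&F(x_1,k+1)-F(x_0,k)-b\big[pF'(x_1,k+1)+qF'(x_0,k)\big]\\
={}&pG_j(x_0,k)+qG_j(x_1,k)\\
&+p\big[F(x_1,k+1)-F(x_0,k+1)-bF'(x_1,k+1)\big]\\
&+q\big[F(x_1,k)-F(x_0,k)-bF'(x_0,k)\big].
\end{align*}
In case (a), Lemma \ref{l:G} and Taylor's formula give $|R_j|\le\frac12\|f''\|(\gamma_j(k)+b^2)$. Sum over $j$ and apply the Cauchy--Schwarz inequality, using $\sum_jb_j^2\Mean v_j=1$, $v_j\le1/4$ and Lemma \ref{l:var}.

In case (b), with the notation \eqref{e:omega}, they give
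\[
|R_j|\le2B^2\theta\omega_0+\tfrac12B^2\theta(\omega_0+\omega_1)\le4B^2(\omega_0+\omega_1).
\]
Since $v_j(\omega_0+\omega_1)=\Mean(|\xi_j|w(W)\mid\calF_{j-1})$, summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{Variance.} Let $\tilde\rho=4\rho/\sigma^2$ be the sum of the $r$ largest $b_j^2$. Split $\sum_jb_j^2p_j(N_{j-1})$ into the corresponding $r$ terms and the rest. The first part lies in $[0,\tilde\rho]$, so its standard deviation is at most $\tilde\rho/2$. In the second part every $b_j^2$ is at most $\tilde\rho/r$. By Lemma \ref{l:var}, its standard deviation is at most $\sqrt n\tilde\rho/(2r)\le\tilde\rho/2$. Thus $\sd(\tilde V)\le K\le\tilde\rho$, which is \eqref{e:var}.

\smallskip\emph{Wasserstein distance.} For $h$ and $f$ as in Theorem \ref{t:Stein},
\begin{equation}\label{e:basic}
|\Mean h(W)-\Mean h(Z)|\le\|f'\|\Mean|\tilde V-1|+I(f)\le\|f'\|K+I(f).
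\end{equation}
By Theorem \ref{t:Stein}(a) and Lemma \ref{l:Stein}(a), $d_W(W)\le2K+\frac12(\sum_jb_j^4)^{1/2}$. This is the first inequality in \eqref{e:W}. The second follows from \eqref{e:var} and
\begin{equation}\label{e:fourth}
\sum_js_j^4\le\rho^2+n(\rho/r)^2\le2\rho^2 .
\end{equation}

\smallskip\emph{Kolmogorov distance.} Put $\eta=\sqrt nB^2$ and $\delta=d_K(W)$. We must show that $\delta\le108\eta$, so we may assume $\eta\le1/2$. From $1=\Mean\tilde V\le nB^2/4$ we get $B\le\eta/2\le1/4$. By Lemma \ref{l:var}, $K\le\eta/2$.

Let $[W]=\sum_jb_j^2\xi_j^2$. The difference $[W]-\tilde V=\sum_jb_j^2(1-2p_j(N_{j-1}))\xi_j$ has mean zero and variance at most $B^2$. Hence $\Mean|[W]-1|\le B+K\le\eta$. Since $U^2\le n[W]$, it follows that
\begin{equation}\label{e:U}
\Mean U^2\le n,\qquad\Mean(U-\sqrt n)^+\le\sqrt n\,\eta .
\end{equation}

We now smooth and derive an inequality with $\delta$ on both sides, as is usual in Stein's method \cite{Bolt84,CGS}. Let $\Lambda$ have density $\e^{-|y|}/2$, and put
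\[
\epsilon=16\eta,\qquad h_x(y)=\Prob(y+\epsilon\Lambda\le x),\qquad\Psi(y)=\Prob(W\le y)-\Phi(y).
\]
Then $\Mean h_x(W)-\Mean h_x(Z)=\Mean\Psi(x-\epsilon\Lambda)$. Take $x=y+\epsilon\ln4$. On the event $|\Lambda|\le\ln4$, which has probability $3/4$,
\[
\Psi(x-\epsilon\Lambda)\ge\Psi(y)-\epsilon(\ln4-\Lambda)/\sqrt{2\pi}.
\]
Hence $\Mean\Psi(x-\epsilon\Lambda)\ge\frac34\Psi(y)-\frac\epsilon2-\frac\delta4$. The choice $x=y-\epsilon\ln4$ gives the same bound for $-\Psi$. Taking suprema,
\begin{equation}\label{e:smooth}
\delta\le2\sup_x|\Mean h_x(W)-\Mean h_x(Z)|+\epsilon .
\end{equation}

Fix $x$ and let $f$ correspond to $h=h_x$. Since $f''(y)=f(y)+yf'(y)+h'(y)$, Theorem \ref{t:Stein}(b) gives
\[
|f''(y)|\le w(y):=2+2|y|+|h'(y)|,\qquad|h'(y)|=\frac{\e^{-|x-y|/\epsilon}}{2\epsilon}.
\]
The function $w$ is admissible because $3B\le\min(1,\epsilon)$. The function $|h'|$ has integral $1$ and total variation $1/\epsilon$, so integration by parts gives $\Mean|h'(W)|\le0.4+\delta/\epsilon$. Using \eqref{e:U} and $\Mean W^2=1$, we obtain
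\[
\Mean[Uw(W)]\le\sqrt n\Big(4+0.4+\frac\delta\epsilon+\frac\eta{2\epsilon}\Big).
\]
By \eqref{e:basic} and Lemma \ref{l:Stein}(b),
\[
|\Mean h(W)-\Mean h(Z)|\le\eta+4\eta\Big(4.4+\frac\delta{16\eta}+\frac1{32}\Big)\le19\eta+\frac\delta4 .
\]
Now \eqref{e:smooth} gives $\delta\le54\eta+\delta/2$. Thus $\delta\le108\eta$, which is \eqref{e:K}.
\end{proof}

From here on, $\sum_js_j=0$ and $\sum_js_j^2=1$. For any rule, any set $A$ of indices and any real $\lambda$, Hoeffding's lemma gives
\begin{equation}\label{e:Hoeff}
\Mean\exp\Big(\lambda\sum_{j\in A}s_j(T_j-e_j)\Big)\le\exp\Big(\frac{\lambda^2}2\sum_{j\in A}s_j^2\Big).
\end{equation}
In the rules constructed below, each assignment is either forced or equal to $\varepsilon_j$, where $\varepsilon_1,\dots,\varepsilon_n$ are independent fair signs. Let $\Prob_\lambda$ be the law under which these signs are independent with means $\tanh(\lambda s_j)$.

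\begin{lemma}\label{l:tilt}
Assume (c1) and $0<\liminf\sigma_n\le\limsup\sigma_n<1$. Suppose that $M_n=\sum_js_j\varepsilon_j$ on an event $\Omega_n$, and that $\inf_{\lambda>0}\liminf_n\Prob_\lambda(\Omega_n)=c>0$. Then $M_n/\sigma_n$ does not tend to $N(0;1)$.
\end{lemma}

\begin{proof}
Suppose that it does, and pass to a subsequence along which $\sigma_n\to\sigma_*<1$. By \eqref{e:Hoeff} the variables $\e^{\lambda M_n}$ are uniformly integrable, so $\Mean\e^{\lambda M_n}\to\e^{\lambda^2\sigma_*^2/2}$. On the other hand,
\[
\Mean\e^{\lambda M_n}\ge\Prob_\lambda(\Omega_n)\prod_j\cosh(\lambda s_j),
\]
and the product tends to $\e^{\lambda^2/2}$ by (c1). Thus $\e^{\lambda^2\sigma_*^2/2}\ge c\,\e^{\lambda^2/2}$ for all $\lambda>0$, which is false.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
The upper bounds and the sufficiency of (c2) follow from Theorem \ref{t:main} and $d_K\le\sqrt{d_W}$.

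For the other assertions, fix $m\le n-r$ and call $\{m+1,\dots,m+r\}$ the \emph{window}. Toss a fair coin for every patient, except that a patient $j$ in the window joins the smaller group whenever $|D_{j-1}|\ge2r$. This rule is monotone and symmetric. Place the $r$ scores of largest absolute value in the window. Let $H$ be the contribution of the window to $M$, and put
\[
v(d)=\Mean(H^2\mid D_m=d)=\sum_{j=m+1}^{m+r}s_j^2\Prob(|D_{j-1}|<2r\mid D_m=d).
\]
Then $0\le v\le\rho$ and
\begin{equation}\label{e:window}
v(d)=\rho\ \text{ if }|d|\le r,\qquad v(d)=0\ \text{ if }|d|\ge3r,\qquad\sigma^2=1-\rho+\Mean v(D_m).
\end{equation}

\smallskip\emph{Necessity of (c2).} Work along a subsequence on which $\rho_n\ge c_0>0$. It suffices to show that $\Delta_n^K\not\to0$. If (c1) fails along the subsequence, use complete randomization. Then $\Mean M_n^4=3-2\sum_js_j^4$ does not tend to $3$, and by \eqref{e:Hoeff} this excludes convergence to $N(0;1)$.

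If (c1) holds, use the window rule with $m=n-r$. Then $D_m/r\tendsd Z$, and \eqref{e:window} gives
\[
\tfrac12<\Prob(|Z|\le1)\le\liminf\sigma_n^2\le\limsup\sigma_n^2\le1-c_0\Prob(|Z|\ge3).
\]
No assignment is forced on $\Omega_n=\{|D_m|\le r\}$. Under $\Prob_\lambda$ the variance of $D_m$ is $m+O(1)$, and its mean is
\[
\sum_{j\le m}\tanh(\lambda s_j)=-\lambda\sum_{j>m}s_j+o(1)=O(\sqrt r).
\]
By the central limit theorem, $\Prob_\lambda(\Omega_n)\to\Prob(|Z|\le1)$ for every $\lambda$. Lemma \ref{l:tilt} now applies.

\smallskip\emph{Lower bounds in (ii).} Use the window rule, with all the remaining positive scores placed before the window and all other scores after it. This determines $m$. By (c3), for some $c_1>0$ and all large $n$,
\begin{equation}\label{e:cov}
\sum_{j\le m}s_j\ge\tfrac12\sum_j|s_j|-\sqrt r\ge c_1r .
\end{equation}
Also $\sigma^2\ge1-\rho\ge1/2$ eventually.

Write $M=Y+H$. Here $Y$ is the weighted sum of the independent fair signs outside the window, and $\Var Y=1-\rho$. Given those signs, $H$ has mean $0$ and variance $v(D_m)$. Moreover, $\Mean|H|^3=O(\rho^{3/2})$ by \eqref{e:Hoeff}. For fixed $h\in C_c^\infty(\mathbb R)$ we have
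\begin{align*}
\Mean h(M)&=\Mean h(Y)+\tfrac12\Mean[h''(Y)v(D_m)]+O(\rho^{3/2}),\\
\Mean h(Y)&=\Mean h(\sqrt{1-\rho}\,Z)+O(\rho^2),\\
\Mean h(\sigma Z)&=\Mean h(\sqrt{1-\rho}\,Z)+\tfrac12\Mean v(D_m)\Mean h''(Z)+O(\rho^2).
\end{align*}
The first line is Taylor's formula. For the second, replace the signs one at a time by standard normal variables. Three moments match, so the error is $O(\sum_js_j^4)$, and \eqref{e:fourth} applies. The third follows from \eqref{e:window} and $\frac d{dt}\Mean h(\sqrt tZ)=\frac12\Mean h''(\sqrt tZ)$.

Define a measure by $\mu_n(dy)=\rho^{-1}\Mean[v(D_m);Y\in dy]$. The three expansions give
\begin{equation}\label{e:expansion}
\frac{\Mean h(M)-\Mean h(\sigma Z)}\rho=\frac12\Big(\int h''\,d\mu_n-\mu_n(\mathbb R)\Mean h''(Z)\Big)+o(1).
\end{equation}
Take any subsequence. By Lindeberg's theorem and \eqref{e:cov}, it has a further subsequence along which $(Y,D_m/r)$ tends in law to a centered Gaussian pair $(Z,Z')$ with $\Mean ZZ'\ge c_1$. As $\mu_n$ is dominated by the law of $Y$, we may also assume that $\mu_n\to\mu$ weakly. By \eqref{e:window},
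\[
\Prob(|Z'|\le1,\ Z\in\cdot\,)\le\mu\le\Prob(|Z'|\le3,\ Z\in\cdot\,).
\]
So $\mu(\mathbb R)>0$, and $\mu$ has a density $g\Phi'$ with $g(y)\le\Prob(|Z'|\le3\mid Z=y)$. This bound tends to $0$ as $y\to\infty$.

Consequently $(g-\mu(\mathbb R))\Phi'$ is integrable and not a.e.\ zero. It is therefore not a.e.\ equal to an affine function, and its second distributional derivative is nonzero. Hence for some $h\in C_c^\infty$ the right side of \eqref{e:expansion} has a nonzero limit. But
\[
|\Mean h(M)-\Mean h(\sigma Z)|\le\min\big\{\|h'\|\,d_W(M/\sigma),\ \|h'\|_{L^1}\,d_K(M/\sigma)\big\}.
\]
Thus neither $\Delta_n^W/\rho_n$ nor $\Delta_n^K/\rho_n$ tends to $0$ along any subsequence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:scores}]
In all four cases the empirical distribution of the $\sqrt ns_{n,j}$ has a non-degenerate limit, so (c3) holds. For median and Wilcoxon scores, the largest and the $r$-th largest of the $ns_{n,j}^2$ are both of order $1$. For van der Waerden scores they are asymptotic to $2\ln n$ and $\ln n$. For Savage scores they are asymptotic to $\ln^2n$ and $\frac14\ln^2n$. So $\rho_n$ and $\sqrt n\max_js_{n,j}^2$ both have the order shown in the table, and Theorem \ref{t:sharp}(ii) applies.
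\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nonmono}]
Let $n$ be even and $s_j=(-1)^j/\sqrt n$. Toss a fair coin, except that a patient $j>n/2$ joins the smaller group when $|D_{j-1}|=1$. Clearly $\sigma_n^2\ge1/2$.

With probability bounded away from $0$, the imbalance visits $\{-1,1\}$ between times $n/2$ and $3n/4$. After that every second assignment is forced, so $V_n\le7/8+o(1)$. Hence $\limsup\sigma_n<1$.

Nothing is forced on $\Omega_n=\{|\varepsilon_1+\dots+\varepsilon_j|\ge2\text{ for }n/2\le j\le n\}$. Under $\Prob_\lambda$ these partial sums have means $O(n^{-1/2})$. By the invariance principle, $\Prob_\lambda(\Omega_n)$ tends to the probability that Brownian motion has no zero in $[1/2,1]$, which is $1/2$. Apply Lemma \ref{l:tilt}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:power}]
Work first under $t=0$, and put $\varphi_j=\varphi(F_0(Y_j))$. We use two classical facts \cite[Chapters V and VI]{HS}. First, $\Mean\sum_j(s_j-\varphi_j/\sqrt n)^2\to0$. Second, the log likelihood ratio of the alternative $t$ is
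\[
tn^{-1/2}\sum_jT_j\ell(Y_j)-\tfrac12t^2\Mean\ell(Y_1)^2+o_P(1).
\]
The $T_j-e_j$ are orthogonal and independent of the responses. So the first fact gives $M_n=n^{-1/2}\sum_j\varphi_j(T_j-e_j)+o_P(1)$. Together with the law of large numbers, it also gives $\sigma_n^2\to\nu$ in probability.

By \eqref{e:var} with equal weights, $n^{-1}\sum_j(1-e_j^2)\to\nu$ in probability. The averages $n^{-1}\sum_j(T_j-e_j)^2$ and $n^{-1}\sum_jT_j(T_j-e_j)$ differ from this one by martingales of variance $O(1/n)$, so they also tend to $\nu$. Apply Lindeberg's theorem conditionally on the assignments. It shows that $M_n$ and the log likelihood ratio are jointly asymptotically normal, with covariance $tJ\nu$ and with limiting variance $\nu$ for $M_n$. Le Cam's third lemma gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:affine}]
An affine rule is monotone once its allocation functions are truncated to $[0,1]$. Define
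\[
y_n=0,\qquad y_{j-1}=(1-u_j)y_j+u_js_j,\qquad\tilde s_j=s_j-y_j .
\]
Then $|y_j|\le\max_i|s_i|$, so $|\tilde s_j|\le2\max_i|s_i|$. Also $s_j=\tilde s_j+\sum_{i>j}u_i\tilde s_i$. Since $T_i-e_i=T_i+u_iD_{i-1}-z_i$, it follows that
\[
\sum_j\tilde s_j(T_j-e_j)=S_n-\Mean S_n .
\]
The first claim is now \eqref{e:K} for the weights $\tilde s_j$.

For Wei's urn, $z_j=0$ and $u_j\le1/(j-1)$ for $j\ge2$. Hence $\Mean S_n=0$ and, by induction, $\Mean D_j^2\le j$. Thus $\Mean e_j^2\le1/2$ for $j\ne2$. The dual Hardy inequality $\sum_j(\sum_{i\ge j}x_i/i)^2\le4\sum_ix_i^2$ gives $\sum_jy_j^2\le4\sum_j\tilde s_j^2$, and so $1=\sum_js_j^2\le9\sum_j\tilde s_j^2$. Therefore
\[
\Var S_n\ge\tfrac12\big(\tfrac19-\tilde s_2^2\big)\ge\tfrac1{18}-2\max_js_j^2 .\qedhere
\]
\end{proof}

\end{document}
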